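# The Limits of Instance Optimality in Learning to Rank from Incomplete Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Under positional censoring, a learner observes only those comparisons of a latent ranking that an unknown partial order on the positions reveals. For ranking models with strict complete consensus and full support, the PIRATE algorithm of Migali et al. (2026) identifies the ordered top-$k$ of $n$ items from $\widetilde O(1/c_k^*)$ samples, where $c_k^*$ is a pairwise identification rate. This is nearly optimal on the hardest instance with a given small rate. We study how far it can be improved on individual instances. First, we prove a dichotomy. If the censoring uses only bucket orders, such as winner or top-$h$ feedback, every instance requires $\Omega(1/\sqrt{c_k^*})$ samples. For *every* other deterministic mechanism, $c_k^*$ gives no diverging lower bound: along a sequence of instances, the cost of PIRATE diverges while that of a universally correct learner stays bounded. Second, we show that no learner collects all the available savings. At fixed error probability $\delta\le1/8$, with arbitrary random mechanisms allowed, the best competitive ratio against the instance-wise optimum is $2^{n^2/4+O(n\log n)}$, up to a factor logarithmic in that optimum. It is thus governed by the number of partial orders, although there are only $n!$ rankings.

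## 1. Introduction

An incomplete ranking is more than a list of comparisons. When the missing comparisons depend on the latent positions, the pattern of what is missing also carries information. Migali et al. (2026) formalize such dependence as *positional censoring*. Their PIRATE algorithm needs no knowledge of the censoring, because it only counts how often each item beats each other item. Its cost is controlled by a bottleneck identification rate $c_k^*$, and they prove a nearly matching lower bound for the worst instance with a given small value of $c_k^*$. That worst instance uses winner feedback, so the bound leaves open whether a small rate makes any other instance hard.

**Research Goal.** We address the following question.

> *How many samples can a learner save over PIRATE on individual instances while remaining correct on all of them, and can one learner achieve these savings everywhere?*

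**Summary of Contributions.** Throughout, learners must be correct on the whole class of Migali et al. and do not know the censoring.

- In Section 4, we classify the deterministic mechanisms, for every $n$ and $k$. Under bucket orders, the saving is at most quadratic, up to a logarithm. Under any other mechanism it is unbounded, already for fixed $n$. A Plackett-Luce (PL) example with three items exhibits a fourth-power saving, up to a logarithm.
- In Section 5, we determine the leading exponent of the best competitive ratio under random mechanisms, for fixed $\delta\le1/8$ and up to a logarithm of the optimum. The lower bound implies that, for every $\zeta>0$ and large $n$, every learner needs $2^{(1/4-\zeta)n^2}$ samples on some instance that another correct learner solves with $O_\zeta(\ln(1/\delta))$ samples.

Sections 2 and 3 set up the problem. Related works are discussed in Appendix A, and the proofs are in Appendices B–D.

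## 2. Preliminaries

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. We read $w\in S_n$ as a list in which item $w(r)$ occupies position $r$. Products are compositions, $e$ is the identity, $\tau_{i,j}$ is a transposition, $s_j:=\tau_{j,j+1}$, and $s:=s_1$. We identify $S_m$ with the permutations fixing every $r>m$. The uniform law on a set $K$ is $U_K$, and we identify an object with the point mass on it.

Let $N$ be the number of strict partial orders on $[n]$. If $(r,r')\in Q$, we say that $r$ is a *predecessor* of $r'$, that $r'$ is a *successor* of $r$, and that $r'$ is *beaten*. Permutations act on orders by
$$wQ:=\{(w(r),w(r')):(r,r')\in Q\},$$
and hence on laws. For a set $K$ of permutations, $KQ:=\{wQ:w\in K\}$. For independent $w\sim\rho$ and $Q\sim\psi$, the law of $wQ$ is $\rho*\psi$. The same symbol denotes convolution on $S_n$.

We write $h(\mu,\nu)^2:=\sum_O(\sqrt{\mu(O)}-\sqrt{\nu(O)})^2$. This metric satisfies $h^2\le D_{\rm KL}$ and
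$$\mathrm{TV}(\mu^{\otimes T},\nu^{\otimes T})\le\sqrt T\,h(\mu,\nu).\tag{1}$$

### 2.2. Ranking Models

In the *Bruhat order*, $v\le w$ if $v$ is obtained from $w$ by repeatedly exchanging two entries that are listed in decreasing order. A law $\rho$ on $S_n$ is *monotone* if $v\le w$ implies $\rho(v)\ge\rho(w)$. Strict complete consensus (Critchlow et al., 1991) is exactly strict monotonicity. The support of a monotone law is a down-set, and the uniform law on a nonempty down-set is monotone.

We fix the Mallows law $M(w)\propto2^{-\#\text{inversions}(w)}$, which is strictly monotone and has full support.

### 2.3. Observation Models

An order $Q$ on $[n]$ is *natural* if $(r,r')\in Q$ implies $r<r'$. A *mechanism* is a nonempty natural order. It is a *bucket order* if $[n]$ splits into consecutive intervals such that $(r,r')\in Q$ exactly when $r$ lies in an earlier interval than $r'$.

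Full-ranking, top-$h$ and winner feedback are bucket orders. Revealing the order of a fixed set of between $2$ and $n-1$ positions, as in rank-dependent coarsening (Fahandar et al., 2017), is not.

## 3. Problem Formulation

### 3.1. Setting

We use the setting of Migali et al. (2026). An *instance* $\xi$ consists of a strictly monotone $\rho$ with full support, a law $\psi$ on mechanisms, a true ranking $\sigma\in S_n$, and $k\in[n]$. The learner sees i.i.d. orders with law $\mu_\xi:=\sigma(\rho*\psi)$. It is *$\delta$-correct* if, on every instance, it stops almost surely and returns $(\sigma(1),\dots,\sigma(k))$ with probability greater than $1-\delta$. Its expected number of samples is $S_\xi(\mathrm{Alg})$.

For a law $\mu$ on orders, let $p_{i,j}$ be the probability that the order contains $(i,j)$. Labeling the items so that $\sigma=e$, set
$$c_{i,j}:=\frac{(p_{i,j}-p_{j,i})^2}{p_{i,j}+p_{j,i}},\qquad c_k^*:=\min\Big\{\min_{l<k}c_{l,l+1},\ \min_{m>k}\max_{k\le l<m}c_{l,m}\Big\}.$$

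PIRATE draws an edge $i\to j$ once Hoeffding intervals certify $p_{i,j}>p_{j,i}$. It stops when the $k$ largest out-degrees in the transitive closure are $n-1,\dots,n-k$. Migali et al. (2026, Theorem 4.2) prove
$$S_\xi(\text{PIRATE})\le\frac{128}{c_k^*}\ln\frac{96n}{c_k^*\delta}.\tag{2}$$

### 3.2. The Instance-Wise Benchmark

We compare learners with
$$S^*_\xi:=\inf\{S_\xi(\mathrm{Alg}):\mathrm{Alg}\text{ is $\delta$-correct}\}.$$
Define the compact set
$$\mathcal L:=\{\rho*\psi:\rho\text{ monotone},\ \psi\text{ a law on mechanisms}\}.$$
Mixing $\rho$ with $M$ shows that $\sigma\mathcal L$ is the closure of the laws of instances with true ranking $\sigma$. Let $H_\xi$ be the squared $h$-distance from $\mu_\xi$ to the union of the sets $\sigma'\mathcal L$ whose ordered top-$k$ is wrong.

Our upper bounds use a standard confidence-set rule, which we call FIT. After $T$ samples with empirical law $\hat\mu_T$, it retains the rankings $\sigma'$ such that
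$$\min_{\nu\in\sigma'\mathcal L}h(\hat\mu_T,\nu)^2\le\beta_T:=\frac{(N+2)\ln(T+1)+\ln(1/\delta)}{T}.$$
It stops when some ranking is retained and all retained rankings have the same ordered top-$k$, which it returns.

**Lemma 3.1.** *We have $H_\xi>0$ on every instance. FIT is $\delta$-correct and, for an absolute constant $C$,*
$$S_\xi(\mathrm{FIT})\le C\,\frac{N\ln(N/H_\xi)+\ln(1/\delta)}{H_\xi}.$$
*If $\delta\le1/8$, then $S^*_\xi\ge1/(16H_\xi)$.*

## 4. A Dichotomy for Censoring Mechanisms

In this section, we determine under which deterministic mechanisms a small identification rate forces a large sample complexity.

**Theorem 4.1** (Dichotomy). *Let $n\ge2$ and $k\in[n]$.*

*(a) If $\psi$ is supported on bucket orders and $\delta<1/4$, then every instance satisfies*
$$S^*_\xi\ge\frac{1}{\sqrt{c_k^*}}\ln\frac1{4\delta}.$$

*(b) Let $P$ be any mechanism that is not a bucket order. There are a constant $C=C(n,P)$ and instances $\xi_t$ with $\psi=P$, defined for all small $t>0$, such that for every $\delta\in(0,1]$,*
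$$c_k^*(\xi_t)\le Ct^2,\qquad S_{\xi_t}(\mathrm{PIRATE})\ge\frac1{Ct^2},\qquad S_{\xi_t}(\mathrm{FIT})\le C\ln\frac e\delta .$$

Fix $n$, $k$, $\delta\le1/8$ and a family of allowed mechanisms. By Theorem 4.1, a lower bound on $S^*_\xi$ that diverges as $c_k^*\to0$ holds on all instances *if and only if* the family consists of bucket orders. In that case, (2) shows that PIRATE uses $O((S^*_\xi)^2\ln(nS^*_\xi))$ samples.

In part (b), the direct comparisons of the two best items tend to a fair coin. Their order is still certified, because no pair $(\rho',\psi')$ explains the data with the two items exchanged. The next example shows the underlying phenomenon in a familiar model.

**Example 1.** Let $n=3$ and $k\ge2$. For $\mu\in\mathcal L$, let $q_{ij}:=\mu(\{(i,j)\})$. Let $a,b,c$ be the masses that $\psi$ gives to $\{(1,2)\}$, $\{(1,3)\}$, $\{(2,3)\}$. Monotonicity gives
$$\begin{aligned}
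q_{13}-q_{12}&=(b-a)\big(\rho(123)-\rho(132)\big)+c\big(\rho(213)-\rho(312)\big)\le b+c,\\
q_{21}&=a\rho(213)+b\rho(231)+c\rho(321)\le\rho(213),\\
q_{23}&=a\rho(231)+b\rho(213)+c\rho(123)\ge(b+c)\rho(213).
\end{aligned}$$
Hence $(q_{13}-q_{12})q_{21}\le q_{23}$. After relabeling, every law consistent with the ranking $1,3,2$ satisfies
$$(q_{12}-q_{13})\,q_{31}\le q_{32},\tag{3}$$
whatever the censoring.

Now take the PL model with weights $(1,2\varepsilon,\varepsilon)$ and the mechanism $\{(1,2)\}$. As $\varepsilon\to0$,
$$q_{12}\to\tfrac23,\quad q_{13}\to\tfrac13,\quad q_{21}\sim2\varepsilon,\quad q_{31}\sim\varepsilon,\quad q_{23}\sim q_{32}\sim2\varepsilon^2,\quad q_{23}-q_{32}\sim2\varepsilon^3.$$
Thus $c_k^*\sim\varepsilon^4$, and PIRATE needs $\Omega(\varepsilon^{-4})$ samples (Appendix B.4).

On the other hand, any law within squared $h$-distance $\varepsilon/16$ has $q_{12}-q_{13}=\frac13+o(1)$, $q_{31}\ge(\frac9{16}-o(1))\varepsilon$ and $q_{32}\le(\frac1{16}+o(1))\varepsilon$. It therefore violates (3). Laws in which item 1 is not the best are at constant distance, by Lemma D.2. So $H_\xi\ge\varepsilon/16$ for small $\varepsilon$, and FIT needs only $O(\varepsilon^{-1}\ln(1/(\varepsilon\delta)))$ samples.

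## 5. The Price of Instance Optimality

FIT can be arbitrarily faster than PIRATE, but its guarantee contains the factor $N$. In this section, we show that a factor of essentially this size is unavoidable.

A learner is *label-invariant* if renaming the items in its input only renames its output. Let $D$ be the number of isomorphism classes of partial orders on $n-4$ points. Counting the orders whose relations all go from one fixed half to the other gives
$$D\ge\frac{2^{\lfloor(n-4)^2/4\rfloor}}{(n-4)!}=2^{n^2/4-O(n\log n)}.\tag{4}$$

**Theorem 5.1** (Separation from the Instance-Wise Optimum). *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $k,L\in[n]$ and $\delta\le1/8$. For every $\delta$-correct $\mathrm{Alg}$, there are an instance $\xi$ and a label-invariant $\delta$-correct learner $\mathrm{Alg}'$ such that*
$$S_\xi(\mathrm{Alg})\ge\tfrac13D^{L/(L+1)},\qquad S_\xi(\mathrm{Alg}')\le C\,22^L\ln\frac1\delta .$$

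For constant $L$, the cost of $\mathrm{Alg}'$ does not depend on $n$. Label invariance rules out a benchmark that is fast merely because it has been given a guess of the ranking.

The construction uses the last $n-4$ positions to display one of $D$ partial orders as a tag. The censoring of the first four positions depends on the tag. Some tags come with the certifying mechanism of Theorem 4.1(b), and a learner that knows which ones is fast. Any learner that does not must wait for some tag to occur $L+1$ times.

**Corollary 5.2** (Optimal Competitive Ratio). *Fix $\delta\le1/8$. Uniformly in $k$, over instances with $n$ items,*
$$\inf_{\mathrm{Alg}\ \delta\text{-correct}}\ \sup_\xi\ \frac{S_\xi(\mathrm{Alg})}{S^*_\xi\,(1+\ln S^*_\xi)}=2^{\,n^2/4+O(n\log n)}.$$
*The same holds if $S^*_\xi$ is defined using only label-invariant learners.*

*Proof.* For the lower bound, take $L=n$ in Theorem 5.1 and use (4). For the upper bound, Lemma 3.1 gives
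$$S_\xi(\mathrm{FIT})=O\big(S^*_\xi\,(N\ln(16NS^*_\xi)+\ln(1/\delta))\big),$$
and $N=2^{n^2/4+O(n)}$ (Kleitman & Rothschild, 1975). Restricting the benchmark can only increase $S_\xi^*$, and $\mathrm{Alg}'$ is label-invariant. ∎

## 6. Conclusions

The identification rate controls the cost of every instance, up to a square and a logarithm, under bucket orders. Under any other deterministic mechanism it does not. With arbitrary random mechanisms and fixed confidence, every learner loses a factor $2^{n^2/4-O(n\log n)}$ on some instance, and this exponent is sharp up to a logarithm of the optimum.

These results have limitations. The constant in Theorem 4.1(b) comes from compactness and is not explicit. We do not classify individual random mechanisms that involve non-bucket orders. The hard instances of Theorem 5.1 use mechanism laws with very large support. Finally, we make no claim about the running time of FIT.

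## A. Related Works

**Incomplete Rankings.** Fahandar et al. (2017) study the consistency of aggregation rules under rank-dependent coarsening of PL rankings. The model, PIRATE and $c_k^*$ are due to Migali et al. (2026). Their Theorem 4.3 bounds a supremum over instances, so it is compatible with our results. Alovisetti et al. (2026) prove worst-case bounds for log-concave utility models under full-ranking and winner feedback, both of which are bucket orders.

**Rank Breaking.** Hajek et al. (2014) and Khetan & Oh (2016) quantify the loss from reducing partial rankings to pairs when estimating PL parameters. The losses they bound depend on the size and shape of the reported rankings. In Theorem 4.1(b), the loss is unbounded for a fixed mechanism.

**Instance Optimality.** Asymptotic instance optimality as $\delta\to0$ is attainable in broad settings (Garivier & Kaufmann, 2016; Degenne & Serré, 2026). Moderate confidence behaves differently (Simchowitz et al., 2017). For top-$k$ selection from pairwise comparisons under strong stochastic transitivity, Chen et al. (2017b) obtain competitive ratio $\widetilde O(\sqrt n)$.

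The form of Theorem 5.1 follows Chen et al. (2017a), who prove a separation linear in the number of arms for general Gaussian identification problems. We borrow their device of running a tailored test alongside a correct fallback learner. Moment matching is also standard (Lepski et al., 1999; Wu & Yang, 2016). The new ingredients are the certificates of Appendix B and the identity of Lemma C.1, which allows moment matching while keeping the censoring independent of the ranking.

## B. Analysis of the Dichotomy

We use the Bruhat facts (F1)–(F4) of Lemma D.1. Since a monotone $\rho$ has $\rho(e)\ge1/n!$, any $\mu=\rho*\psi$ with $\rho$ monotone satisfies
$$\mu(uQ)\ge\rho(u)\psi(Q),\qquad\psi(Q)\le n!\,\mu(Q).\tag{5}$$

### B.1. Proof of Theorem 4.1(a)

Take $\sigma=e$, write $\mu=\mu_\xi$, and let $g_{i,j}:=p_{i,j}-p_{j,i}$. Then $c_{i,j}\ge g_{i,j}^2$.

We first show that $g_{k,m}\ge g_{k,k+1}$ for $m>k+1$. Let $\beta(i)$ be the index of the bucket holding item $i$. The difference $g_{k,m}-g_{k,k+1}$ is the expectation of
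$$\operatorname{sgn}(\beta(m)-\beta(k))-\operatorname{sgn}(\beta(k+1)-\beta(k)).$$
This quantity is nonnegative when $k+1$ is listed before $m$, and it changes sign when these two items are exchanged. By monotonicity its expectation is nonnegative.

The definition of $c_k^*$ now gives an $l\le\min\{k,n-1\}$ with $g_{l,l+1}\le\sqrt{c_k^*}$. Put $\bar\rho:=\frac12(\rho+s_l\rho)$, which is monotone by (F4), and $\bar\mu:=\bar\rho*\psi=s_l\bar\mu$.

In a bucket order, two incomparable items can be exchanged without changing the order. Together with Lemma D.2, this gives $\sum_O|\mu(O)-\bar\mu(O)|=g_{l,l+1}$. Since $|\mu-\bar\mu|\le\bar\mu$,
$$D_{\rm KL}(\mu\|\bar\mu)\le\sum_O\frac{(\mu(O)-\bar\mu(O))^2}{\bar\mu(O)}\le g_{l,l+1}.$$

The instance $\xi'$ with true ranking $s_l$, model $(1-t)\bar\rho+tM$ and censoring $\psi$ has a different answer. Its law is at least $(1-t)\bar\mu$. For instances with different answers, the change-of-measure inequality (Kaufmann et al., 2016; Migali et al., 2026, Lemmas E.5 and F.4) states that
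$$S_\xi(\mathrm{Alg})\,D_{\rm KL}(\mu_\xi\|\mu_{\xi'})\ge\ln(1/(4\delta)).$$
Here the divergence is at most $\sqrt{c_k^*}-\ln(1-t)$. Let $t\to0$. ∎

### B.2. Structure of a Non-Bucket Order

Fix a mechanism $P$ that is not a bucket order. Two positions are *twins* if they have the same predecessors and the same successors. Twins are incomparable, and permuting twins leaves $P$ unchanged. A pair $(j-1,j)$ is *loose* if its members are incomparable and are not twins.

If there were no loose pair, cutting $[n]$ between comparable neighbors would exhibit $P$ as a bucket order. So let $(b-1,b)$ be the first loose pair. The same cutting splits $[b-1]$ into intervals of twins $C_1,\dots,C_q$, with every element of $C_i$ preceding every element of $C_{i+1}$.

Let $B=\{b,\dots,m\}$ be the longest interval of twins starting at $b$. No element of $C_q$ is comparable with an element of $B$. Let $\Gamma\subseteq S_{b-1}$ be the group of permutations preserving each $C_i$.

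**Lemma B.1.**

1. *An automorphism of $P$ that preserves $[m]$ preserves $C_1,\dots,C_{q-1}$, and either preserves or exchanges $C_q$ and $B$.*
2. *The automorphisms of $P$ in $S_b$ are exactly the elements of $\Gamma$.*
3. *If $m<n$, then $s_mP\notin S_bP$.*

*Proof.* (1) The sets $C_1,\dots,C_q,B$ lie in distinct twin classes, so the automorphism permutes them. Exactly $C_q$ and $B$ have no successor in $[m]$, and the other sets form a chain.

(2) Elements of $\Gamma$ are automorphisms. By (1), any other automorphism in $S_b$ exchanges $C_q$ and $B$. As it fixes all positions above $b$, this forces $B=\{b\}$ and $C_q=\{b-1\}$. It preserves the predecessor set $C_1\cup\dots\cup C_{q-1}$ of $b-1$. It also fixes the successors of $b-1$, which exceed $b$. So $b-1$ and $b$ are twins, a contradiction.

(3) Suppose $s_mP=vP$ with $v\in S_b$. The automorphism $v^{-1}s_m$ maps $m$ to $m+1$ and fixes all positions above $m+1$. Thus $m$ and $m+1$ have equally many predecessors, so they are incomparable, and they have the same successors.

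Neither has a predecessor in $B$, whose elements are twins of $m$. Both predecessor sets therefore have the form $C_1\cup\dots\cup C_i$ with $i\ge0$. Having equal size, they coincide. So $m$ and $m+1$ are twins, contradicting the choice of $B$. ∎

Let $\omega\in S_b$ be the reversal of $[b]$, and define
$$I:=S_b\setminus\omega\Gamma .$$
Both $S_b$ and $\Gamma$ are down-sets, and multiplication by $\omega$ reverses the Bruhat order on $S_b$. Hence $I$ is a down-set.

Every element of $\omega\Gamma$ has item 1 at position $b$, so $s\omega\in I$. Lemma B.1(2) gives $IP=S_bP\setminus\{\omega P\}$, and therefore
$$sIP=S_bP\setminus\{s\omega P\}\ni\omega P.\tag{6}$$
Items 1 and 2 are incomparable in $\omega P$. Since $U_{S_b}$ is $s$-invariant, the law $U_I*P$ has $p_{1,2}=p_{2,1}$.

The next lemma shows that the support in (6) cannot be produced by a monotone law with the mechanism $P$.

**Lemma B.2.** *If $K$ is a down-set with $\omega P\in KP\subseteq S_bP$, then $s\omega P\in KP$.*

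*Proof.* Take $u\in K$ with $uP=\omega P$, so $u=\omega g$ for an automorphism $g$. By (F1) and Lemma B.1(3), $u$ preserves $[m]$, and hence so does $g$. Let $u_1\in S_m$ agree with $u$ on $[m]$. By (F3), $u_1\in K$.

It suffices to find $v\le u_1$ that places the same sets of items as $s\omega$ on each of $C_1,\dots,C_q,B$. We use the two cases of Lemma B.1(1).

If $g$ preserves $C_q$ and $B$, then $u_1$ places item 2 in $C_q$ and item 1 in $B$. Take $v=su_1<u_1$.

Otherwise $|C_q|=|B|=:d$, and
$$u_1(C_q)=\{1,b+1,\dots,b+d-1\},\qquad u_1(B)=\{2,\dots,d+1\}.$$
For $i=1,\dots,d-1$, exchange the items $b+i$ and $2+i$. Each exchange goes down in the Bruhat order. The result has $\{1,3,\dots,d+1\}$ on $C_q$ and $\{2,b+1,\dots,m\}$ on $B$, as $s\omega$ does. ∎

### B.3. Excluding All Other Censoring Laws

An alternative explanation of the data may use any law $\psi'$. The following construction excludes all of them at once.

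**Proposition B.3.** *There is a monotone $\rho$ such that $\rho*P$ has $p_{1,2}=p_{2,1}$ and $s(\rho*P)\notin\mathcal L$.*

*Proof.* In each of two cases, we define monotone laws $\rho_\varepsilon$ with $p_{1,2}=p_{2,1}$ and show that every sufficiently small $\varepsilon>0$ works. Suppose instead that, along a sequence $\varepsilon\to0$,
$$\nu_\varepsilon:=s(\rho_\varepsilon*P)=\rho'_\varepsilon*\psi'_\varepsilon\in\mathcal L .$$
Pass to a subsequence with $(\rho'_\varepsilon,\psi'_\varepsilon)\to(\rho'_0,\psi'_0)$. Then $\nu_0=\rho'_0*\psi'_0$. Let $K$ be the support of $\rho'_0$, which is a down-set.

We use the following observation in both cases. Suppose $\nu_\varepsilon(O)\ge\varepsilon/n!$ along the sequence. At most $n!$ pairs $(u,Q)$ satisfy $uQ=O$. Along a further subsequence, one fixed pair with $Q$ natural has $\rho'_\varepsilon(u)\psi'_\varepsilon(Q)\ge\varepsilon/(n!)^2$. We call it a *heavy pair* for $O$. By (5),
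$$\nu_\varepsilon(Q)\le\varepsilon\text{ along the sequence}\quad\Longrightarrow\quad u\in K.\tag{7}$$

**Case 1: $q\ge2$.** Here $b\ge3$, so $e,s\in I$. Take
$$\rho_\varepsilon:=(1-\varepsilon)U_{\{e,s\}}+\varepsilon U_I .$$
The support of $\nu_\varepsilon$ is the set in (6), and $\nu_0$ is supported on $\{P,sP\}$.

Positions 1 and 2 are twins or are comparable. So either $sP=P$, or $sP$ is not natural. By (5), $\psi'_0=P$. In particular, $\psi'_\varepsilon(P)>0$ for small $\varepsilon$.

Let $(u,Q)$ be a heavy pair for $\omega P$. If $Q=P$, the support of $\rho'_\varepsilon$ contradicts Lemma B.2, by (5) and (6). Hence $Q\notin\{P,sP\}$, and (7) gives $u\in K$.

Position 1 precedes position $b-1$ in $P$, so $(b,2)\in\omega P=uQ$. Since $Q$ is natural, $u$ lists $b$ before $2$. Thus $u$ does not preserve $[b-1]$, and $s_{b-1}\in K$ by (F1). It follows that $s_{b-1}P\in\{P,sP\}$.

However, $(b-1,b)$ is loose, so $s_{b-1}P$ is natural and differs from $P$. This is a contradiction.

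**Case 2: $q=1$.** Let $z$ be the first beaten position. Since $[b]$ is an antichain, $z>b$. Define
$$J:=\{v\in S_z:v(r)\le r+1\text{ for all }r\},\qquad\rho_\varepsilon:=(1-\varepsilon)U_I+\varepsilon U_J .$$
The set $J$ is a down-set and $sJ=J$. Placing the items $z,z-1,\dots$ in turn shows that
$$v\in J,\ v(z)=j\quad\Longrightarrow\quad v(r)=r+1\ \text{ for }j\le r<z.\tag{8}$$
In particular, the only $v\in J$ with $v(z)=1$ is the cycle $\kappa_z$, where $\kappa_j:=(2,3,\dots,j,1,j+1,\dots,n)$.

For $v\in S_z$, the only beaten item of $[z]$ in $vP$ is $v(z)$. Consequently, $\kappa_zP$ is the only order in the support of $\nu_\varepsilon$ in which item 1 is beaten.

The support of $\nu_0$ is the set in (6). By (5), every $R$ in the support of $\psi'_0$ satisfies
$$R\in KR\subseteq S_bP\setminus\{s\omega P\}.\tag{9}$$
Let $(u,Q)$ be a heavy pair for $\kappa_zP$, and let $j:=u^{-1}(1)$. Then $j$ is beaten in $Q$.

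*Suppose $j\ge z$.* By (F2), $\rho'_\varepsilon(\kappa_z)>0$. Let $R$ be in the support of $\psi'_0$. By (9), $z$ is beaten in $R$, so item 1 is beaten in $\kappa_zR$. This order is in the support of $\nu_\varepsilon$ for small $\varepsilon$, so $\kappa_zR=\kappa_zP$. Thus $\psi'_0=P$. Then $KP$ equals the set in (6), contradicting Lemma B.2.

*Suppose $j<z$.* Then $Q\notin S_bP$, so $\nu_\varepsilon(Q)\le\varepsilon$, and $u\in K$ by (7). Also $\nu_\varepsilon(Q)>0$ by (5), so $Q=vP$ for some $v\in J$ with $v(z)=j$.

Because $[b-1]$ consists of twins, $z$ has a predecessor $r\ge b-1$ in $P$. If $r\ge j$, then (8) gives $(r+1,j)\in Q$, although $Q$ is natural. Hence $j\ge b$, and $\kappa_b\in K$ by (F2).

Take $R=yP$ in the support of $\psi'_0$, with $y\in S_b$, and let $x:=y(b)$. The permutation $v':=s\kappa_x$ lies in $S_b$ and satisfies $v'(x)=2$. Moreover $v'\le\kappa_b$: if $x=1$ then $v'=\kappa_2$, and otherwise $v'<\kappa_x\le\kappa_b$. So $v'\in K$.

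Both $v'y$ and $s\omega$ lie in $S_b$ and put item 2 at position $b$. Since $[b-1]$ consists of twins, $v'R=s\omega P$. This contradicts (9). ∎

### B.4. Proof of Theorem 4.1(b)

Let $\rho$ be as in Proposition B.3, and let $\bar M:=\frac12(M+sM)$, which is monotone by (F4). Define
$$\rho^\circ:=(1-\eta)\rho+\eta\bar M,\qquad\mu^\circ:=\rho^\circ*P.$$
Since $s\mathcal L$ is compact, we can fix $\eta>0$ with $\mu^\circ\notin s\mathcal L$.

The law $\mu^\circ$ has $p_{1,2}=p_{2,1}>0$. For every other pair $i<j$ we have $s(i)<s(j)$, so Lemma D.2, applied to $M$ and $\rho$, gives $p_{i,j}>p_{j,i}$. Every $\sigma\notin\{e,s\}$ reverses one of these other pairs. Using Lemma D.2 again,
$$\mu^\circ\notin\bigcup_{\sigma\ne e}\sigma\mathcal L.\tag{10}$$

Let $\xi_t$ have true ranking $e$, censoring $P$ and model $(1-t)\rho^\circ+tM$. This model is strictly monotone with full support. Since $\rho^\circ$ has full support,
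$$h(\mu_{\xi_t},\mu^\circ)^2\le C_0t^2$$
for a constant $C_0$. We verify the three claims.

*The rate.* For every $k$, we have $c_k^*\le c_{1,2}=O(t^2)$.

*FIT.* By (10) and compactness, $H_{\xi_t}$ is bounded away from zero for small $t$. Lemma 3.1 gives the claim.

*PIRATE.* Run it on i.i.d. samples from $\mu^\circ$. By Hoeffding's inequality and a union bound, all its intervals hold at all times with probability at least $1-\delta/2\ge1/2$. This is the calculation in Lemmas E.1 and E.4 of Migali et al. (2026), which uses only i.i.d. sampling and $p_{i,j}>0$.

On this event, the graph is acyclic and no edge enters item 1 or item 2. No item reaches out-degree $n-1$, so PIRATE never stops. By (1), under $\xi_t$ it uses more than $\lfloor1/(16C_0t^2)\rfloor$ samples with probability at least $1/4$. ∎

The last argument also applies to Example 1. Replacing $q_{23}$ and $q_{32}$ by their mean moves the law by $O(\varepsilon^4)$ in $h^2$. Under the modified law, with probability at least $1/2$, only the edges $1\to2$ and $1\to3$ can ever appear. PIRATE then never stops for $k\ge2$.

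## C. Analysis of the Price of Instance Optimality

### C.1. A Family on Four Items

Apply Appendix B with $n=4$ and $P=\{(2,4)\}$, and write $\mathcal L_4$ for the corresponding set $\mathcal L$. Here $b=2$, $q=1$ and $I=\{e\}$. Therefore
$$\rho^\circ=a\,e+(1-a)\lambda,$$
where $a\in(0,1)$ and $\lambda$ is a monotone, $s$-invariant mixture of $U_J$ and $\bar M$. By (10), there is an absolute constant $\gamma>0$ such that
$$\|\nu-\mu^\circ\|_1\ge4\gamma\quad\text{for all }\nu\in\pi\mathcal L_4,\ \pi\in S_4\setminus\{e\}.\tag{11}$$

Let $E_r:=\{(r,4)\}$, and let $\chi_0$ be uniform on $E_1,E_2,E_3$. For $x\in[0,1]$, set
$$\chi_x:=xE_2+(1-x)\chi_0 .$$
Thus $\mu^\circ=\rho^\circ*\chi_1$ certifies the ranking. In contrast, for small $x$ a *single* model with items 1 and 2 exchanged explains the data.

**Lemma C.1.** *There is a monotone $\rho'$ on $S_4$ such that $s(\rho^\circ*\chi_x)=\rho'*\chi_{4x}$ for all $x\in[0,1/4]$.*

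*Proof.* Take the down-set $K:=\{1234,2134,1324,3124\}$ and
$$\rho':=aU_K+(1-a)\big(\tfrac14\lambda+\tfrac34\lambda*U_{S_3}\big).$$
This law is monotone by (F4).

The second entries of the elements of $K$ are $2,1,3,1$, so $U_K*E_2=\frac14E_1+\frac34\chi_0$. Also $U_K*\chi_0=\chi_0$. Hence
$$U_K*\chi_{4x}=xE_1+(1-x)\chi_0=s\chi_x .$$
Next, $U_{S_3}*\chi_{4x}=\chi_0$ and $\frac14\chi_{4x}+\frac34\chi_0=\chi_x$. So the second component of $\rho'$ produces $\lambda*\chi_x$, which equals $s(\lambda*\chi_x)$. ∎

### C.2. Proof of Theorem 5.1

For an order $Q$ on $[4]$ and an order $G$ on $\{5,\dots,n\}$, let $Q\oplus G$ be their union with every element of $[4]$ preceding all the others. In any order, at most one set of four elements precedes all remaining elements.

Let $\mathcal G$ contain one natural order on $\{5,\dots,n\}$ from each of the $D$ isomorphism classes. We call its members *tags*. Let $P_0$ be the bucket order with buckets $[4],\{5\},\dots,\{n\}$.

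For $\mathbf x=(x_G)\in[0,1]^{\mathcal G}$, define $\psi_{\mathbf x}$ as follows. With probability $1/2$, use $P_0$. Otherwise, draw $G$ uniformly from $\mathcal G$, draw $Q\sim\chi_{x_G}$, and use $Q\oplus G$.

Regard $\rho^\circ$ and $\rho'$ as laws on $S_n$. They remain monotone because $S_4$ is a down-set. Put $\mu_{\mathbf x}:=\rho^\circ*\psi_{\mathbf x}\in\mathcal L$. By Lemma C.1,
$$\mathbf x\in[0,1/4]^{\mathcal G}\quad\Longrightarrow\quad\mu_{\mathbf x}=s(\rho'*\psi_{4\mathbf x})\in s\mathcal L.\tag{12}$$

**Step 1: Two priors with equal moments.** Let $\ell_0,\dots,\ell_L$ be the Lagrange basis polynomials at the nodes $y_i=i/(4L)$. Every polynomial $f$ of degree at most $L$ satisfies $f(1)=\sum_i\ell_i(1)f(y_i)$. Let $Z:=\sum_i\ell_i(1)_+$.

Let $\Pi_0$ give mass $\ell_i(1)_+/Z$ to $y_i$. Let $\Pi_1$ give mass $\ell_i(1)_-/Z$ to $y_i$ and mass $1/Z$ to the point $1$. Both are probability laws, and their moments agree up to order $L$. Moreover,
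$$Z\le\sum_{i=0}^L\frac{(4L)^L}{i!\,(L-i)!}=\frac{(8L)^L}{L!}\le22^L .$$
So $\Pi_1(\{1\})\ge\alpha:=22^{-L}$. By (4), we can choose $n_0$ so that $\alpha D\ge16$ whenever $n\ge n_0$ and $L\le n$.

**Step 2: A hard instance for Alg.** Let $T:=\lfloor D^{L/(L+1)}\rfloor$. Draw the coordinates of $\mathbf x$ independently from $\Pi_0$, or independently from $\Pi_1$. Then draw $T$ samples from $\mu_{\mathbf x}$.

The sequence of tags, including the rounds that use $P_0$, has the same law in both experiments. Given this sequence, the probability of any sample is a product over $G$ of polynomials in $x_G$. The degree of each factor is at most the number of occurrences of $G$. So the two conditional laws coincide unless some tag occurs at least $L+1$ times. The total variation distance between the experiments is therefore at most
$$D\binom T{L+1}(2D)^{-(L+1)}\le\frac1{2^{L+1}(L+1)!}\le\frac18 .$$

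Probabilities of events determined by $T$ samples are continuous in the sampling law. Hence the error guarantee of Alg up to time $T$ extends to every law in $\mathcal L$ and in $s\mathcal L$.

Under $\Pi_0$, (12) shows that Alg stops by time $T$ with output $(1,\dots,k)$ with probability at most $\delta$. Under $\Pi_1$, this event therefore has probability at most $\delta+1/8$. Stopping by time $T$ with any other output has probability at most $\delta$ under $\Pi_1$. In total, Alg stops by time $T$ with probability at most $3/8$ under $\Pi_1$.

Call $G$ *marked* if $x_G=1$. By Chebyshev's inequality, under $\Pi_1$ at least $\alpha D/2$ tags are marked with probability at least $1-4/(\alpha D)\ge3/4$. So we can fix $\mathbf x$ with at least $\alpha D/2$ marked tags for which Alg stops by time $T$ with probability at most $1/2$.

Let $\xi$ have true ranking $e$, censoring $\psi_{\mathbf x}$ and model $(1-t)\rho^\circ+tM$, with $M$ the Mallows law on $S_n$. For small $t>0$, Alg stops by time $T$ with probability at most $2/3$. Thus
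$$S_\xi(\mathrm{Alg})\ge(T+1)/3\ge\tfrac13D^{L/(L+1)}.$$

**Step 3: The learner $\mathrm{Alg}'$.** An observation is *plain* if it is isomorphic to $P_0$. For a set $A$ of four items, an observation is *$A$-marked* if:

- the items of $A$ precede all the others;
- exactly one relation holds within $A$, which we call the *core*;
- the order on the other items is isomorphic to a marked tag.

Let $R_0:=\lceil C_1\ln(e/\delta)\rceil$, for an absolute constant $C_1$ chosen below. The learner runs FIT with error probability $\delta/2$ on the same samples. It stops earlier if both of the following conditions hold.

1. There are at least $R_0$ plain observations, and more than $3/4$ of them equal one order $O$. Let $A$ be the set of the four unbeaten items of $O$.
2. There are at least $R_0$ $A$-marked observations, and the empirical law $\hat\nu$ of their cores satisfies $\|\hat\nu-\hat\sigma\mu^\circ\|_1\le2\gamma$ for exactly one bijection $\hat\sigma:[4]\to A$.

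It then lists $\hat\sigma(1),\dots,\hat\sigma(4)$, followed by the other items in the order given by $O$, and returns the first $k$. This rule and FIT are label-invariant.

**Step 4: Correctness on every instance.** By invariance, consider an arbitrary instance $(\rho,\psi)$ with true ranking $e$. If plain or $[4]$-marked observations have probability zero, the corresponding argument below is vacuous.

The only natural order isomorphic to $P_0$ is $P_0$ itself, so plain observations are i.i.d. with law $\rho*P_0$. Each value can be written as $wP_0$ with $w$ increasing on $[4]$, and has probability $\sum_{g\in S_4}\rho(wg)$. The subword property gives $g\le wg$, so $P_0$ is a most likely value.

Every other value thus has probability at most $1/2$. Merge these values into groups as long as the total mass of a merged group is at most $1/2$. At most three groups remain. By Hoeffding's inequality, a value other than $P_0$ takes more than $3/4$ of the first $R$ plain observations with probability at most $3e^{-R/8}$.

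Next, $wQ$ is $[4]$-marked exactly when two conditions hold: $Q$ is $[4]$-marked, and $w$ preserves $[4]$. Indeed, in a natural order, four positions that precede all the others must be $[4]$. The two conditions concern $Q$ and $w$ separately, so conditioning preserves their independence.

The conditional law of $w|_{[4]}$ is monotone, as it is a normalized sum of monotone functions, one for each arrangement of the other items. So the cores of $[4]$-marked observations are i.i.d. with a law $\nu\in\mathcal L_4$. There are twelve possible cores. The empirical law of the first $R$ of them is therefore more than $\gamma$ from $\nu$ in $\ell_1$ with probability at most $24e^{-R\gamma^2/72}$.

Choose $C_1$ so that these two bounds, summed over $R\ge R_0$, total at most $\delta/2$. Outside the exceptional events, an early stop has $O=P_0$ and $\|\hat\sigma^{-1}\nu-\mu^\circ\|_1\le3\gamma$. By (11), $\hat\sigma=e$, so the output is correct. Together with the guarantees of FIT, this proves that $\mathrm{Alg}'$ is $\delta$-correct.

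**Step 5: Cost on $\xi$.** Decreasing $t$ if necessary, the following hold on $\xi$:

- an observation is plain with probability $1/2$, and a plain observation equals $P_0$ with probability at least $7/8$;
- an observation is $[4]$-marked with probability at least $\alpha/8$, and the core law satisfies $\|\nu-\mu^\circ\|_1\le\gamma$.

Let $T'\ge16R_0/\alpha$. By Chernoff's bound, both kinds of observation occur at least $\alpha T'/16$ times by time $T'$, except with probability $2e^{-\alpha T'/64}$.

Apply Hoeffding's inequality with a union bound over the counts $R\ge\alpha T'/16$. Except with probability $C_2e^{-\alpha T'/C_2}$, for an absolute constant $C_2$, condition 1 holds with $O=P_0$ and $\|\hat\nu-\nu\|_1\le\gamma$. Then $\hat\sigma=e$ passes the test in condition 2, and by (11) no other bijection does. Summing the tail over $T'$ gives
$$S_\xi(\mathrm{Alg}')=O(R_0/\alpha)=O\big(22^L\ln(1/\delta)\big).\qquad∎$$

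## D. Auxiliary Results

**Lemma D.1** (Bruhat Order).

- **(F1)** *If $u$ does not preserve $[j]$, then $s_j\le u$.*
- **(F2)** *If $u^{-1}(1)\ge j$, then $\kappa_j=(2,\dots,j,1,j+1,\dots,n)\le u$.*
- **(F3)** *If $u$ preserves $[m]$ and $u_1\in S_m$ agrees with $u$ on $[m]$, then $u_1\le u$.*
- **(F4)** *If $\rho$ is monotone, so are $\frac12(\rho+s_j\rho)$ and $\rho*U_{S_m}$.*

*Proof.* The subword property states that $v\le u$ exactly when a reduced word for $u$ contains one for $v$ as a subword (Björner & Brenti, 2005, Theorem 2.2.2). This gives (F1), since every word for $u$ must use $s_j$. For (F2), sort the entries other than 1 and then move 1 to the left. For (F3), sort the last $n-m$ entries.

The lifting property (Björner & Brenti, 2005, Proposition 2.2.7) states that if $v<w$, $s_jw<w$ and $s_jv>v$, then $v\le s_jw$ and $s_jv\le w$. It follows that $w\mapsto\min\{w,s_jw\}$ and $w\mapsto\max\{w,s_jw\}$ preserve the Bruhat order. This proves the first claim of (F4).

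By inversion, averaging over right multiplication by $s_j$ also preserves monotonicity. Repeating these averages cyclically over $j<m$ converges to $\rho*U_{S_m}$. ∎

**Lemma D.2** (Pairwise Consistency). *Let $\rho$ be monotone, $\mu=\rho*\psi$ and $i<j$. If $(i,j)\in O$, then $\mu(O)\ge\mu(\tau_{i,j}O)$. Hence $p_{i,j}\ge p_{j,i}$, with strict inequality if $\rho$ is strictly monotone.*

*Proof.* We have
$$\mu(O)-\mu(\tau_{i,j}O)=\sum_{(w,Q):\,wQ=O}\psi(Q)\big(\rho(w)-\rho(\tau_{i,j}w)\big).$$
Since $Q$ is natural, each such $w$ lists $i$ before $j$, so $w<\tau_{i,j}w$. Now sum over $O\ni(i,j)$. Mechanisms are nonempty, so some term has $\psi(Q)>0$. ∎

**Proof of Lemma 3.1.** A wrong ranking reverses some pair of items. By Lemma D.2, $\mu_\xi$ lies in none of the finitely many compact sets that define $H_\xi$. So $H_\xi>0$.

The method of types (Cover & Thomas, 2006, Theorem 11.2.1) gives
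$$\mathbb P\big[D_{\rm KL}(\hat\mu_T\|\mu_\xi)>\beta_T\big]\le(T+1)^Ne^{-T\beta_T}=\frac{\delta}{(T+1)^2}.$$
These bounds sum to less than $\delta$ over $T\ge1$. Outside the corresponding events, FIT always retains the true ranking, so its output is correct.

If $4\beta_T<H_\xi$ and $h(\hat\mu_T,\mu_\xi)^2\le\beta_T$, the triangle inequality excludes every wrong ranking, and FIT stops. The first condition holds for all $T\ge T_0$, for some
$$T_0=O\big((N\ln(N/H_\xi)+\ln(1/\delta))/H_\xi\big).$$
Hence $S_\xi(\mathrm{FIT})\le T_0+\sum_{T\ge1}\delta/(T+1)^2\le T_0+1$. This also proves almost sure termination.

For the lower bound, let a $\delta$-correct learner have finite cost $S$ on $\xi$, and put $T:=\lfloor4S\rfloor$. By Markov's inequality, it stops by time $T$ with the answer of $\xi$ with probability at least $3/4-\delta\ge5/8$. Under any law in a wrong set $\sigma'\mathcal L$, the same event has probability at most $1/8$, by correctness and continuity. By (1), $1/2\le\sqrt{TH_\xi}$, and so $S\ge1/(16H_\xi)$. ∎
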